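\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb R}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}

\title{On the Sharpness of $k$-Contraction in Networks with Nonlinear Dissipation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the networks $\dot x=-d(x)+F(x)$ whose scalar dissipation terms satisfy $d_i'\ge\delta_i$, with $\delta_1\le\dots\le\delta_n$, and whose coupling $F$ has Lipschitz constant at most $L$. They are known to be $k$-contracting when $L$ is less than the mean $\alpha_k$ of $\delta_1,\dots,\delta_k$. For every $3\le k\le n$, we prove that the critical gain for this class to contain a compact invariant set of dimension $k$, or an invariant $(k-1)$-torus, is exactly $\max\{\alpha_k,\rho\}$, where $\rho$ is the root mean square of the positive parts of $\delta_1$ and $\delta_2$. Thus no method improves on $k$-contraction when $\alpha_k\ge\rho$. When $\alpha_k<\rho$, every bounded solution converges to an equilibrium for all $L<\rho$. On an explicit range of gains we also show that the volume-contraction bound on Hausdorff dimension is sharp, including its fractional part.
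\end{abstract}

\section{Introduction}

A system is $k$-contracting if its flow shrinks $k$-dimensional volumes at an exponential rate~\cite{muldowney,wu}. For a time-invariant system on $\R^n$, this excludes invariant $(k-1)$-tori and compact invariant sets of Hausdorff dimension $k$~\cite{douady,smith,wu2}. For $k=2$ it also forces bounded solutions to converge~\cite{li}.

Ofir, Slotine and Margaliot~\cite{osm} studied $k$-contraction in generalized Lurie systems. Their main application is a network of scalar nodes with \emph{nonlinear} dissipation terms $d_i(x_i)$, extending the linear case treated in~\cite{oom}. Let $\delta_1\le\dots\le\delta_n$ be lower bounds on the slopes $d_i'$, and let $L$ bound the gain of the coupling. For identity weight matrices, \cite[Thm.~2]{osm} gives $k$-contraction if
\begin{equation}\label{eq:alpha}
L<\alpha_k:=(\delta_1+\dots+\delta_k)/k .
\end{equation}
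Some of the $\delta_i$ may be negative.

We ask whether any other argument could exclude $k$-dimensional dynamics for larger $L$. Converse theorems such as those in~\cite{matveev} characterize volume contraction itself, but a system may fail to contract volumes and still have simple dynamics. Linear examples settle the question when all the $\delta_i$ are equal, but not in general. Section~\ref{sec:app} gives a class where~\eqref{eq:alpha} fails for a large $k$, although no equilibrium can have more than two eigenvalues in the closed right half-plane.

The closest lower bounds that we know are due to Turaev and Zelik~\cite{tz} (see also~\cite{turaev}). They perturb a homoclinic loop of a damped wave equation, and obtain attractors whose dimension has the order of magnitude allowed by volume contraction.

Here, we answer the question exactly for $k\ge3$. Let
\begin{equation}\label{eq:rho}
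\rho:=\sqrt{\big((\delta_1^+)^2+(\delta_2^+)^2\big)/2},\qquad a^+:=\max\{a,0\}.
\end{equation}
Our results concern the worst case over all dissipation terms and couplings that obey the given bounds.
\begin{enumerate}
\item If $\delta_2>\sqrt3\,\delta_1^+$ and $L<\rho$ then all bounded solutions converge, however negative $\delta_1$ is (Thm.~\ref{thm:conv}).
\item For all $\delta_i$ and all $3\le k\le n$, the critical gain for $k$-dimensional invariant sets, and for invariant $(k-1)$-tori, is $\max\{\alpha_k,\rho\}$. Above it the tori can be attracting (Thm.~\ref{thm:main}).
\item If $2\le k<n$ and $\max\{\alpha_k,\rho\}<L\le\min\{\alpha_{k+1},\delta_k\}$ then the supremum of the Hausdorff dimensions of compact invariant sets is $k+k(L-\alpha_k)/(\delta_{k+1}-L)$ (Thm.~\ref{thm:dim}).
\end{enumerate}

As in~\cite{tz}, our examples gain volume during a long passage near a saddle. The difficulty is to build the loop, and to share this volume among all directions, without exceeding the gain $L$. We do so by letting the slopes $d_i'$ depend on the scale and the sign of $x_i$. Prescribing a return map by a $C^1$-small perturbation, and permuting directions to make it the identity, are ideas from~\cite{franks,bdp,bd}. The Lyapunov function in Thm.~\ref{thm:conv} combines a potential with squared velocities, in the manner of Brayton and Moser~\cite{bm}.

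We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $J_F$ for the Jacobian of $F$, and $\xi^1,\xi^2,\dots$ for the canonical basis. Singular values $\sigma_i(\cdot)$, and eigenvalues $\lambda_i(\cdot)$ of symmetric matrices, are listed in decreasing order. Smooth means $C^\infty$, and invariant means invariant in both time directions.

\section{Preliminaries}

\subsection{Volume contraction and dimension}

\begin{Lemma}[\cite{douady,smith}]\label{lem:do}
Let $\cK$ be a compact invariant set of a $C^1$ vector field on $\R^n$ with Jacobian $J$, and put $\lambda_i:=\lambda_i((J+J^\T)/2)$. If $\lambda_1+\dots+\lambda_\ell+\theta\lambda_{\ell+1}<0$ on $\cK$, for an integer $0\le\ell<n$ and some $0<\theta\le1$, then $\dim_H\cK\le\ell+\theta$.
\end{Lemma}

We also use the center-unstable manifold theorem~\cite{hps}, in the following form. Suppose that an equilibrium of a $C^1$ vector field has $\ell$ eigenvalues with nonnegative real part. Then all points whose backward orbits stay in a small neighborhood of it lie on a Lipschitz graph of dimension $\ell$.

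\subsection{Tame maps}

A diffeomorphism of a Euclidean space is called \emph{$K$-tame} if it is the time-one map of a smooth vector field $Z(t,\zeta)$ with $Z(t,0)=0$ and $\|\partial Z/\partial\zeta\|\le K$. Running two fields in succession shows that the composition of a $K$-tame map and a $K'$-tame map is $3(K+K')$-tame. By the polar decomposition, every matrix with positive determinant is $K$-tame for some $K$.

\section{Networks with nonlinear dissipation}\label{sec:net}

Fix $n\ge2$, real numbers $\delta_1\le\dots\le\delta_n$, and $L>0$. Let $\cN(\delta,L)$ be the class of systems
\begin{equation}\label{eq:net}
\dot x=-d(x)+F(x),\qquad d(x)=\begin{bmatrix}d_1(x_1)&\dots&d_n(x_n)\end{bmatrix}^\T,
\end{equation}
on $\R^n$, where $d,F$ are $C^1$, $d_i'\ge\delta_i$, and $\|J_F\|\le L$. Let $\cD(\delta,L)$ be the supremum of $\dim_H\cK$ over all compact invariant sets $\cK$ of all these systems. By Weyl's inequality, the Jacobian $J$ of~\eqref{eq:net} satisfies
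\begin{equation}\label{eq:weyl}
\lambda_i\big((J+J^\T)/2\big)\le L-\delta_i\quad\text{for all } i .
\end{equation}

The rest of this section constructs networks with a prescribed return map. Only the first $m\ge2$ nodes take part, so we work in $\R^m$. The remaining nodes get $F_i=0$ and $d_i(x_i)=(1+\delta_n^+)x_i$, and decay to zero.

Fix an open convex set $\cM\subseteq\R^{m\times m}$. The main case is $\cM=\{M:\|M\|<L\}$. A network on $\R^m$ is called \emph{admissible} if it is smooth, $d_i'\ge\delta_i$, and $J_F(x)\in\cM$ for all $x$. We make two assumptions.
\begin{itemize}
\item[(A1)] There are $p>\delta_1$ and $q>\delta_2$ with $\tau:=(q-p)/2>0$ such that
\[
M_\kappa:=\begin{bmatrix}(p+q)/2&-\kappa\\ \kappa&(p+q)/2\end{bmatrix}\oplus 0\in\cM\quad\text{for all }0\le\kappa\le\tau .
\]
\item[(A2)] There are diagonal matrices $M_*\in\cM$ and $D_*$, with $(D_*)_{ii}>\delta_i$, and an index $j$, such that $M_*-D_*=\diag(a_1,\dots,a_m)$ with $a_1>0>a_j$.
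\end{itemize}

\subsection{A homoclinic loop}

\begin{Lemma}\label{lem:loop}
Under (A1) and (A2), there is an admissible network with $d(x)=D_*x$ and $F(x)=M_*x$ on the cube $[-2,2]^m$, and with an orbit $\Gamma\subset\R^m_{\ge0}$ homoclinic to the origin. The part of $\Gamma$ in the cube consists of the segments $(0,2]\xi^1$ and $(0,2]\xi^j$.
\end{Lemma}

\begin{IEEEproof}
\emph{Step 1: a path of saddles.} Fix $\Delta>\max\{\tau,\delta_m\}$ and let $\bar D:=\diag(p,q,\Delta,\dots,\Delta)$. In polar coordinates on the invariant $(x_1,x_2)$ plane, the system $\dot x=(M_\kappa-\bar D)x$ reads
\begin{equation}\label{eq:polar}
\dot r=\tau r\cos2\theta,\qquad\dot\theta=\kappa-\tau\sin2\theta .
\end{equation}
We choose a path of matrices $M(s)\in\cM$ and diagonal matrices $D(s)$ with $D_{ii}(s)>\delta_i$. Along it we choose unit eigenvectors $u_\pm(s)\in\R^m_{\ge0}$ of $M(s)-D(s)$, with eigenvalues $\lambda_+(s)>0>\lambda_-(s)$. Start with $(D_*,M_*)$, $u_+=\xi^1$, $u_-=\xi^j$, and proceed as follows.
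\begin{enumerate}
\item Move $(D,M)$ linearly to $D=\diag(p,\frac{p+q}2+\Delta,\Delta,\dots,\Delta)$ and $M=M_0$. Now $M-D=\diag(\tau,-\Delta,\dots,-\Delta)$.
\item Rotate $u_-$ from $\xi^j$ to $\xi^2$ in the eigenspace of $-\Delta$.
\item Lower $D_{22}$ to $q$, so that $D=\bar D$.
\item Take $M=M_\kappa$ and raise $\kappa$ from $0$ to $\tau/2$. By~\eqref{eq:polar}, $u_+$ and $u_-$ move to the directions $\theta=\pi/12$ and $\theta=5\pi/12$.
\end{enumerate}
Parametrize the path smoothly by $s\in\R$, so that it is constant for $s\le0$ and for $s\ge1$.

\emph{Step 2: spreading the path over many scales.} For small $\varepsilon>0$, put
\[
d_i(z):=D_{ii}(\varepsilon\log|z|)z,\qquad F_0(x):=M(\varepsilon\log|x|)x,\qquad\gamma_\pm(\ell):=e^\ell u_\pm(\varepsilon\ell).
\]
The maps $d,F_0$ are smooth, and linear on the unit ball. Also $d_i'=D_{ii}+O(\varepsilon)$ and $J_{F_0}=M+O(\varepsilon)$. Consider the errors
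\[
E_\pm(\ell):=\lambda_\pm(\varepsilon\ell)\gamma_\pm'(\ell)+d(\gamma_\pm(\ell))-F_0(\gamma_\pm(\ell)).
\]
Drop the sign and write $s=\varepsilon\ell$. The $i$th entry of $E$ is
\[
e^\ell\big(\varepsilon\lambda(s)u_i'(s)+H_i(s,u_i(s))\big),\qquad H_i(s,z):=z\big(D_{ii}(s+\varepsilon\log|z|)-D_{ii}(s)\big).
\]
For $|z|\le1$ we have $H_i=O(\varepsilon|z\log|z||)=O(\varepsilon)$, and the first derivatives of $H_i$ are bounded uniformly in $\varepsilon$. Since $ds/d\ell=\varepsilon$, this gives $|E|+|E'|=O(\varepsilon e^\ell)$. Moreover, $E=0$ for $s\le0$ and, when $\varepsilon$ is small, for $s\ge3/2$.

Let $b$ be a smooth function with $b(0)=1$, supported in a ball about zero of radius less than $\min_s|u_+(s)-u_-(s)|$. Define
\[
F(x):=F_0(x)+\sum_\pm b\big(x/|x|-u_\pm(\varepsilon\log|x|)\big)E_\pm(\log|x|).
\]
Then $J_F(x)=M(\varepsilon\log|x|)+O(\varepsilon)$, so the network is admissible for small $\varepsilon$. On $\gamma_\pm$ its vector field is $\lambda_\pm\gamma_\pm'$. Hence $\gamma_+$ is an orbit leaving the origin, and $\gamma_-$ is an orbit approaching it.

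\emph{Step 3: joining the two orbits.} Let $r_0:=e^{2/\varepsilon}$. For $|x|\ge r_0$, replace $F(x)=M_{\tau/2}x$ by $M_{\kappa(|x|)}x$. Here $\kappa$ is smooth and nondecreasing, equals $\tau/2$ exactly for $r\le r_0$, and tends to a limit slightly larger than $\tau$. As $\cM$ is open, the network remains admissible if $\sup_r r\kappa'(r)$ is small.

In the planar sector $r\ge r_0$, $\pi/12\le\theta\le5\pi/12$, we have $x_1,x_2>e^{1/\varepsilon}$, so~\eqref{eq:polar} holds with $\kappa=\kappa(r)$. Let $\bar\kappa(r):=2r^{-2}\int_0^r\kappa(z)z\,dz$. Differentiation shows that $r^2(\tau\sin2\theta-\bar\kappa(r))$ is a first integral. On $[r_0,\infty)$, the function $\bar\kappa$ increases strictly from $\tau/2$ to a limit above $\tau$. Thus $\bar\kappa(r)=\tau\sin2\theta$ defines a compact arc from $r_0u_+(1)$ to $r_0u_-(1)$. In its interior $\dot\theta=\kappa-\bar\kappa>0$, and at its ends $\dot r\ne0$. This arc is therefore an orbit segment joining $\gamma_+$ to $\gamma_-$.

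Finally, a dilation of $\R^m$ preserves admissibility, and makes the linear region contain the cube.
\end{IEEEproof}

\subsection{Prescribing the return map}

For $2\le i\le m$, let $b_i:=a_i$ if $i\ne j$, and let $b_j:=a_1+a_j$.

\begin{Lemma}\label{lem:return}
Assume (A1) and (A2), and fix $K>0$. There exist $c_2,\dots,c_m\in(0,1)$ with the following property. For every $T\ge0$, every $K$-tame map $\Psi$ of $\R^{m-1}$, and every ball $U$ centered at zero, some admissible network has a periodic orbit whose Poincar\'e map, in suitable affine coordinates, is defined on $U$ and equals there
\[
\Lambda_T\circ\Psi,\qquad\Lambda_T:=\diag(c_2e^{b_2T},\dots,c_me^{b_mT}).
\]
\end{Lemma}

\begin{IEEEproof}
Start from the network in Lemma~\ref{lem:loop}. Fix $\varepsilon_0>0$ such that $\|M-M_*\|\le\varepsilon_0$ implies $M\in\cM$. We change $F$ only inside the cube, by terms whose total derivative has norm at most $\varepsilon_0$. Put $\nu:=2+a_1/|a_j|$ and fix $\mu>\max_{i\ge2}(\nu|b_i|+|a_i|)$. For a large $N$, to be chosen later, let
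\[
\varrho:=e^{-a_1(N+3)},\qquad h:=\varrho/N .
\]
We work with $T\ge\nu N$ and shift $T$ at the end. In Steps 1--3, all implied constants are independent of $N$ and $T$.

\emph{Step 1: equal decay rates on the negative side.} Let $\omega:\R\to[0,1]$ be smooth, equal to $0$ on $[-1/4,\infty)$ and to $1$ on $(-\infty,-1/2]$. For $i\ge2$, add $(\mu+a_i)\int_0^{x_i}\omega(z/h)\,dz$ to $d_i(x_i)$. This only increases slopes, and changes nothing near $\Gamma$. In the cube the vector field, denoted $X$, is now
\[
\dot x_1=a_1x_1,\qquad\dot x_i=g_i(x_i)\quad(i\ge2),
\]
where $g_i(0)=0$ and $g_i'(z)=a_i-(\mu+a_i)\omega(z/h)$. In particular, $g_i'=-\mu$ near $-h$ for every $i\ge2$.

\emph{Step 2: a periodic orbit.} Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\beta(t):=\chi(t+N+2)\chi(-t)$. The curve
\[
\gamma(t):=\chi(t+T)e^{a_1t}\xi^1+\chi(-N-2-t)e^{a_j(t+T)}\xi^j-h\beta(t)\sum_{i=2}^m\xi^i,\qquad-T\le t\le0,
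\]
runs from $\xi^j$ to $\xi^1$. Its defect $R:=\dot\gamma-X(\gamma)$ vanishes outside $I_1:=[-T,1-T]$ and $I_2:=[-N-3,0]$, and vanishes to infinite order at their endpoints. On $I_1$, $R$ is parallel to $\xi^1$ and $|R|+|\dot R|=O(e^{-a_1T})$. On $I_2$, its first entry is zero and
\[
|R|+|\dot R|=O(e^{a_j(T-N)}+h)=O(\varrho/N),
\]
by the choice of $\nu$. Consider two disjoint boxes, each with a time function:
\begin{align*}
B_1&:=\{e^{a_j}\le x_j\le1,\ |x_i|\le e^{a_j}/2\text{ for }i\ne j\},&t(x)&:=-T+a_j^{-1}\log x_j,\\
B_2&:=\{\varrho\le x_1\le1,\ |x_i|\le\varrho/2\text{ for }i\ne1\},&t(x)&:=a_1^{-1}\log x_1 .
\end{align*}
For large $N$, $\gamma(t)\in B_\ell$ exactly when $t\in I_\ell$. At these times $t(\gamma(t))=t$, and the transverse coordinates of $\gamma(t)$ lie strictly inside the middle halves of their ranges.

In each box, add to $F$ the term $R(t(x))$ multiplied by a cutoff in the transverse coordinates that equals one on these middle halves. The time function and the cutoff have gradients $O(1)$ in $B_1$ and $O(1/\varrho)$ in $B_2$. So the added terms are smooth with derivative $O(1/N)$, which is at most $\varepsilon_0/2$ for large $N$. Now $\gamma$ is a solution. Together with the arc of $\Gamma$ from $\xi^1$ to $\xi^j$, it forms a periodic orbit.

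\emph{Step 3: the linearization.} For $t\in I_2$, let $S_t$ be a small piece of $\{x_1=e^{a_1t}\}$ around $\gamma(t)$, with coordinates $\eta:=(x_i-\gamma_i(t))_{i\ge2}$. On sections $\{x_j=\mathrm{const}\}$ we use $(x_2,\dots,x_m)$ with $x_1$ written in place of $x_j$. Let $P$ be the transition map from $S_{-1}$, around the loop, to $S_{-N-1}$. We split it into pieces.

Let $G$ be the derivative of the passage from $S_{-1}$ to the section $\{x_j=1\}$ at $\xi^j$. It is independent of $N$ and $T$, because $g_i'(-h\beta(t))$ does not involve $h$. The flow preserves orientation. The vector field followed by the coordinate frame is positively oriented at both ends, since at $\xi^j$ the sign of $a_j$ cancels one transposition. Hence $\det G>0$.

During $I_1$ and during $[-N-3,-N-1]$, the transverse coordinates obey separate scalar equations. These passages contribute fixed positive diagonal matrices.

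Between them the flow is linear, and the passage to $S_{-N-3}$ is $x_i\mapsto x_i(\varrho/x_1)^{a_i/a_1}$. At $\gamma(1-T)$ only $x_1$ and $x_j$ are nonzero. So the derivative is diagonal in our coordinates, with entries $e^{a_i(T-N-4)}$ for $i\ne j$, and with $j$th entry
\[
\frac{|a_j|}{a_1}\,\frac{\gamma_j(-N-3)}{\gamma_1(1-T)}=\frac{|a_j|}{a_1}\,e^{a_j(T-N-3)+a_1(T-1)} .
\]
Altogether, there are constants $\hat c_i>0$, independent of $N$ and $T$, such that
\begin{equation}\label{eq:lin}
e^{-\mu N}J_P(0)=\hat\Lambda G,\qquad\hat\Lambda:=\diag\big(\hat c_ie^{b_iT-(a_i+\mu)N}\big)_{i\ge2}.
\end{equation}

\emph{Step 4: inserting $\Psi$.} Between $S_{-N-1}$ and $S_{-1}$ we have $\gamma_i=-h$ for $i\ge2$, so $\dot\eta=-\mu\eta$ near the orbit. For $\varepsilon>0$, the variable $\zeta:=\varepsilon^{-1}e^{\mu(t+N+1)}\eta$ is constant along solutions there.

Let $W(t,\zeta)$ be smooth, with compact support in $\{-N-1\le t\le-1\}$. Adding $\varepsilon e^{-\mu(t+N+1)}W(t,\zeta)$, with $t=t(x)$, to the last $m-1$ entries of $F$ gives $\dot\zeta=W(t,\zeta)$. The added term has derivative $\partial W/\partial\zeta$ with respect to $(x_2,\dots,x_m)$. For fixed $N$, its derivative with respect to $x_1$ is $O(\varepsilon)$. For small $\varepsilon$ it does not affect $P$ near zero. The Poincar\'e map of $S_{-N-1}$ is then the flow of $W$ followed by
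\[
P_\varepsilon(\zeta):=\varepsilon^{-1}P(\varepsilon e^{-\mu N}\zeta).
\]
By~\eqref{eq:lin}, $P_\varepsilon\to\hat\Lambda G$ in $C^2$ on compact sets as $\varepsilon\to0$.

The map $\Phi:=G^{-1}\Psi$ is $K'$-tame, where $K'$ depends only on $K$ and $G$. On $[-N-1,-2]$, let $W$ be the field that generates $\Phi$, smoothly slowed down to fill this interval. Cut it off between a ball containing all trajectories from $U$ and the ball of twice that radius. Since the field vanishes at zero, $\|\partial W/\partial\zeta\|=O(K'/N)$, with an absolute constant. We now fix $N$, independently of $T,\Psi,U$, so large that this is at most $\varepsilon_0/4$, that Step~2 applies, and that
\[
c_i:=\hat c_ie^{(\nu b_i-a_i-\mu)N}<1\quad\text{for all } i\ge2 .
\]

On $[-2,-1]$, let $W$ generate the isotopy $\zeta+\chi(t+2)(\Xi_\varepsilon(\zeta)-\zeta)$, where $\Xi_\varepsilon:=P_\varepsilon^{-1}\circ\hat\Lambda G$, with a fixed cutoff outside a large ball containing $\Phi(U)$. This part of $W$ tends to zero in $C^1$ as $\varepsilon\to0$. For small $\varepsilon$ the network is therefore admissible, and its Poincar\'e map on $U$ is $P_\varepsilon\circ\Xi_\varepsilon\circ\Phi=\hat\Lambda\circ\Psi$. Replacing $T$ by $T+\nu N$ turns $\hat\Lambda$ into $\Lambda_T$.
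\end{IEEEproof}

\section{Main results}

\subsection{Convergence below $\rho$}

\begin{Theorem}\label{thm:conv}
Suppose that $\delta_2>\sqrt3\,\delta_1^+$ and $L<\rho$. Then every bounded solution of every network in $\cN(\delta,L)$ converges to an equilibrium, and $\cD(\delta,L)\le1$. If $\delta_1\le0$, these conclusions hold with no assumption on $d_1'$.
\end{Theorem}

\begin{IEEEproof}
In this proof, put $p:=\delta_1^+$ and $q:=\delta_2$. Since $\rho^2>2p^2$, we may increase $L$ and assume that $2p^2<L^2<\rho^2$. Let
\[
A:=L^2-p^2,\qquad B:=q^2-L^2,\qquad c:=p/L^2,\qquad\theta:=\sqrt{A/B}.
\]
Then $p^2<A<B$ and $\theta<1$. Write $x=(x_1,y)$, $d=(d_1,\hat d)$, $F=(F_1,\hat F)$, and denote the vector field by $(u,z)$.

\emph{Step 1: a reference curve.} The map $\hat d$ has a $q^{-1}$-Lipschitz inverse, and $L<q$. So for each $s\in\R$ the equation $\hat d(y)=\hat F(s,y)$ has a unique solution $y=Y(s)$, and $Y$ is $C^1$. Put $h(s):=F_1(s,Y(s))$. Given $x$ and $s$, let $v:=\hat d(y)-\hat d(Y(s))$. Then $\hat F(x)-\hat F(s,Y(s))=z+v$ and $|y-Y(s)|\le|v|/q$. The Lipschitz bound on $F$, followed by maximization over $v$, gives
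\begin{equation}\label{eq:two}
(F_1(x)-h(s))^2\le L^2(x_1-s)^2+\frac{L^2}{q^2}|v|^2-|z+v|^2\le L^2(x_1-s)^2+\frac{L^2}{B}|z|^2 .
\end{equation}
Taking $y=Y(x_1)$ shows that $|h'|\le L$. Since $cL<1$, the equations
\[
x_1-s=cw,\qquad w=F_1(x)-h(s)
\]
define $C^1$ functions $s(x)$ and $w(x)$. As $1-c^2L^2=A/L^2$, \eqref{eq:two} yields
\begin{equation}\label{eq:w}
|w|\le L^2|z|/\sqrt{AB}.
\end{equation}

\emph{Step 2: a Lyapunov function.} Define
\[
Q:=\int_0^{x_1}d_1-\int_0^sh-c\,h(s)w-\frac c2w^2,\qquad V:=q|z|^2+(1+\theta)pu^2+2AQ .
\]
Along a solution, write $\frac{d}{dt}F_1=pu+\psi$ and $\frac{d}{dt}\hat F=g$, so that $(pu+\psi)^2+|g|^2\le L^2(u^2+|z|^2)$. From $\dot z=-J_{\hat d}\,z+g$ and $\dot u=(p-d_1')u+\psi$ we get
\begin{align*}
\tfrac{d}{dt}\,q|z|^2&\le-q^2|z|^2+|g|^2\le-B|z|^2+Au^2-2pu\psi-\psi^2,\\
\tfrac{d}{dt}\,pu^2&\le2pu\psi .
\end{align*}
The second inequality is trivial when $p=0$. Next, the identities $\dot s+c\dot w=u$, $h(s)+w=F_1$, and $d_1=F_1-u$ give
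\[
\dot Q=-u^2+w\big(u-c(pu+\psi)\big)=-u^2+w(Au-p\psi)/L^2 .
\]
By~\eqref{eq:w} and $p^2<A$,
\[
2A\dot Q\le-2Au^2+2\theta|z|\,|Au-p\psi|\le-2Au^2+\theta\big(A|z|^2+Au^2-2pu\psi+\psi^2\big).
\]
In $\dot V$ the terms in $u\psi$ cancel, leaving
\begin{equation}\label{eq:V}
\dot V\le-(1-\theta)A|\dot x|^2 .
\end{equation}

\emph{Step 3: convergence.} Take a nonconstant solution that is bounded in forward or in backward time. By~\eqref{eq:V}, the corresponding limit set is a compact connected set of equilibria, on which $V$ has a constant value $V_0$. An equilibrium satisfies $w=0$, $x=(s,Y(s))$, and $h(s)=d_1(s)$.

Suppose that the limit set is not a point. Its image under $s$ is then a nondegenerate interval $I$, on which $h=d_1$. Whenever $s(x(t))\in I$,
\[
V-V_0=q|z|^2+(1+\theta)pu^2+2A\int_s^{s+cw}\big(d_1(r)-d_1(s)\big)\,dr-Acw^2=O(|\dot x|^2),
\]
by~\eqref{eq:w}. At these times, \eqref{eq:V} bounds $|\dot x|$ by a constant times $\big|\frac{d}{dt}|V-V_0|^{1/2}\big|$. Since $|V-V_0|^{1/2}$ is monotone and bounded, the solution travels a finite length while $s\in I$. But $s(x(t))$ crosses the middle half of $I$ infinitely often, a contradiction.

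\emph{Step 4: dimension.} Let $J=M-D$ be the Jacobian at an equilibrium, where $M=J_F$ and $D=J_d$. Apply Steps 1 and 2 to the linear network $\dot x=(J+\varepsilon I_n)x$, with $L+\varepsilon<\rho$ in place of $L$. Now $s$ is linear and $V$ is quadratic. On the kernel of $s$,
\[
2AQ=Ac(cD_{11}-1)w^2\ge-pA^2w^2/L^4\ge-p|z|^2,
\]
so $V\ge(q-p)|z|^2$. As $s=0$ and $z=0$ imply $x=0$, $V$ is positive definite on this kernel. By~\eqref{eq:V}, $V\le0$ on the unstable subspace of $J+\varepsilon I_n$. Hence $J$ has at most one eigenvalue with nonnegative real part.

Let $\cK$ be compact and invariant. Cover its equilibria by finitely many neighborhoods from the center-unstable manifold theorem. Every backward orbit in $\cK$ converges, so it eventually lies on one of finitely many Lipschitz graphs of dimension at most one. Thus $\cK$ is covered by countably many locally Lipschitz images of subsets of these graphs, and $\dim_H\cK\le1$.
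\end{IEEEproof}

\subsection{The critical gain}

\begin{Theorem}\label{thm:main}
Let $\alpha_k$ and $\rho$ be as in~\eqref{eq:alpha} and~\eqref{eq:rho}.
\begin{itemize}
\item[(a)] Suppose that $3\le k\le n$ and $L<\max\{\alpha_k,\rho\}$. Then $\cD(\delta,L)<k$, and no network in $\cN(\delta,L)$ has an invariant $C^1$-embedded $(k-1)$-torus.
\item[(b)] Suppose that $2\le k\le n$ and $L>\max\{\alpha_k,\rho\}$. Let $Z$ be a smooth vector field supported in the open unit ball of $\R^{k-1}$, with $\|J_Z\|\le1$. Then some smooth network in $\cN(\delta,L)$ has an invariant solid torus of dimension $k$, on which the first return map is conjugate to the time-one map of $Z$. In particular, $\cD(\delta,L)\ge k$. Moreover, some smooth network in $\cN(\delta,L)$ has an asymptotically stable $(k-1)$-torus on which every orbit is dense.
\end{itemize}
\end{Theorem}

\begin{IEEEproof}
(a) First let $L<\alpha_k$. By~\eqref{eq:weyl}, Lemma~\ref{lem:do} applies with $\ell=k-1$ and some $\theta<1$, so $\cD<k$. By~\eqref{eq:weyl} again, the flow $\phi_t$ exists for all $t\ge0$ and contracts $k$-volumes exponentially. Suppose that $\mathcal T$ is an invariant $(k-1)$-torus. Take a cone $\mathcal C$ over $\mathcal T$, and a compactly supported smooth $(k-1)$-form $\varpi$ with $\int_{\mathcal T}\varpi\ne0$. Stokes' theorem gives $\int_{\mathcal T}\varpi=\int_{\phi_t\mathcal C}d\varpi\to0$, a contradiction.

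Now let $\alpha_k\le L<\rho$. Then $\delta_2>0$. If also $\delta_1>0$, put $t:=\delta_1/\delta_2\le1$. The inequality $\rho>\alpha_k\ge(\delta_1+2\delta_2)/3$ gives $(7t-1)(t-1)>0$, so $t<1/7$. In either case Thm.~\ref{thm:conv} applies, and $\cD\le1<k-1$.

(b) Take $m=j=k$ and $\cM=\{M:\|M\|<L\}$. Since $L>\rho$, there are $p>\delta_1^+$ and $q>\max\{p,\delta_2^+\}$ with $(p^2+q^2)/2<L^2$. As $\|M_\kappa\|^2\le(p^2+q^2)/2$ for $0\le\kappa\le\tau$, (A1) holds.

Choose a diagonal $M_*\in\cM$ with nonincreasing diagonal entries and trace larger than $k\alpha_k$, for example a multiple of $I_k$. The numbers $\bar a_i:=(M_*)_{ii}-\delta_i$ are nonincreasing and have a positive sum. For small $\varepsilon>0$, put $a_i:=\bar a_i-\varepsilon$ for $i<k$, and $a_k:=\min\{\bar a_k,0\}-\varepsilon$. Then (A2) holds, and $b_2+\dots+b_k=a_1+\dots+a_k>0$.

Let $\Pi$ be a cyclic permutation matrix of size $k-1$, with one sign changed if needed so that $\det\Pi=1$. Fix $K$ such that the composition of $\Pi$ with any $1$-tame map is $K$-tame, and apply Lemma~\ref{lem:return}. Since $\det\Lambda_0<1$ and $\det\Lambda_T\to\infty$, we can choose $T$ with $\det\Lambda_T=1$. Then $C:=\Lambda_T\Pi$ satisfies $C^{k-1}=\pm I_{k-1}$, so it has a finite order $\ell$.

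Choose a closed ball $U_0\not\ni0$ such that $U_0,CU_0,\dots,C^{\ell-1}U_0$ are disjoint, and let $U$ contain all of them. Transfer $Z$ to $U_0$ by a translation and a dilation, which preserves $\|J_Z\|\le1$. Let $\Psi:=\Pi\circ\exp Z$, where $\exp Z$ is the time-one map. Lemma~\ref{lem:return} provides a network with Poincar\'e map $C\circ\exp Z$. The first return to $U_0$ is $C^\ell\circ\exp Z=\exp Z$, and the orbits through $U_0$ fill the required solid torus.

For the last assertion, embed the $(k-2)$-torus as a hypersurface in the unit ball of $\R^{k-1}$, with collar coordinates $(\vartheta,r)$. Near it, let $Z$ be $\dot\vartheta=\varepsilon\Omega$, $\dot r=-\varepsilon r$. Here $\varepsilon>0$ is small, and $1,\varepsilon\Omega_1,\dots,\varepsilon\Omega_{k-2}$ are rationally independent. The orbits of the network through this hypersurface form the required $(k-1)$-torus.
\end{IEEEproof}

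\begin{Remark}
For $k=2$ we have $\alpha_2\le\rho$. Thms.~\ref{thm:conv} and~\ref{thm:main}(b) show that the critical gain for periodic orbits is $\rho$, unless $0<\delta_1\le\delta_2\le\sqrt3\,\delta_1$. In that case we only locate it in $[\alpha_2,\rho]$, where $\rho<1.04\,\alpha_2$.
\end{Remark}

\begin{Remark}
The examples use each $d_i$ only on a bounded interval. Outside it we can arrange that $\inf d_i'=\delta_i$, and that $d_i'\ge L+1$ near infinity. Then $\alpha_k$ is exactly the quantity defined in~\cite{osm}, and all solutions are bounded.
\end{Remark}

\subsection{The fractional dimension}

\begin{Theorem}\label{thm:dim}
Suppose that $2\le k<n$ and $\max\{\alpha_k,\rho\}<L\le\min\{\alpha_{k+1},\delta_k\}$. Then
\begin{equation}\label{eq:dim}
\cD(\delta,L)=k+\frac{k(L-\alpha_k)}{\delta_{k+1}-L}.
\end{equation}
\end{Theorem}

\begin{IEEEproof}
Since $\alpha_k<\alpha_{k+1}$, we have $\delta_{k+1}>\alpha_{k+1}\ge L$. The function $s\mapsto\int_0^s(L-\delta_{\lceil r\rceil})\,dr$ vanishes at the right-hand side of~\eqref{eq:dim} and is negative beyond it. So the upper bound follows from Lemma~\ref{lem:do} and~\eqref{eq:weyl}.

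For the lower bound, take $m=k+1$, $j=k$, and $\cM=\{M:\|M\|<L\}$. Assumption (A1) holds as before. For $L'\in(\alpha_k,L)$, (A2) holds with $a_i=L'-\delta_i$. The sum $S:=a_1+\dots+a_k$ satisfies $0<S<-a_{k+1}$. Consider the map of $\R^k$ given by
\[
\Psi(y):=(y_2,\dots,y_{k-1},\ \sin y_1\pm y_k,\ y_1),
\]
with the sign that preserves orientation. It is a $1$-tame shear followed by a rotation, so it is $K$-tame for some $K$. Apply Lemma~\ref{lem:return}, and write $\Lambda_T=\diag(\ell_1,\dots,\ell_k)$. Along an orbit of $\Lambda_T\circ\Psi$, the first coordinate obeys
\begin{equation}\label{eq:rec}
u_{t+k-1}=P\sin u_t+\eta u_{t-1},\qquad P:=\ell_1\cdots\ell_{k-1},\quad\eta:=\pm P\ell_k ,
\end{equation}
and the state at time $t$ is linearly equivalent to $(u_{t-1},\dots,u_{t+k-2})$. Up to constant factors, $P=e^{ST}$ and $|\eta|=e^{(S+a_{k+1})T}$. Take $T$ so large that $P\ge20$ and $|\eta|\le1$.

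We code solutions of~\eqref{eq:rec} by the anti-integrable method of~\cite{aubry}. Let $\cK$ be the set of initial states of those two-sided solutions for which every $u_t$ is within $\pi/6$ of $\pi\omega_t$, for some integer $\omega_t$ with $|\omega_t|\le P/20$. This set is compact and invariant, and there are $N:=2\lfloor P/20\rfloor+1$ symbols. Every symbol sequence occurs. Indeed, sequences with $|u_t-\pi\omega_t|\le\pi/6$ satisfy $|u_t|\le P/4$, so
\[
u_t\mapsto\pi\omega_t+(-1)^{\omega_t}\arcsin\big((u_{t+k-1}-\eta u_{t-1})/P\big)
\]
maps the set of these sequences into itself. It is a contraction in the supremum norm, and its fixed point solves~\eqref{eq:rec}.

Suppose that the initial vectors $(u_{-1},\dots,u_{k-2})$ of two solutions differ by at most $r<1$ in the maximum norm. By induction in~\eqref{eq:rec}, their difference $\Delta_t$ satisfies
\[
|\Delta_t|\le r(P+1)^{t/(k-1)},\qquad|\Delta_{-t}|\le r\big((P+1)/|\eta|\big)^t,\qquad t\ge0 .
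\]
Their symbols agree whenever $|\Delta_t|\le1$. Hence the codes of a subset of $\cK$ of diameter at most $r$ lie in a cylinder of uniform Bernoulli measure at most $Nr^{s_T}$, where
\[
s_T:=\frac{(k-1)\log N}{\log(P+1)}+\frac{\log N}{\log((P+1)/|\eta|)} .
\]
Any cover of $\cK$ by sets of diameters $r_i<1$ therefore has $\sum_ir_i^{s_T}\ge1/N$. Thus $\dim_H\cK\ge s_T$.

Choose $U\supset\cK$ in Lemma~\ref{lem:return}. The orbits of the network through $\cK$ form a compact invariant set, which contains a bi-Lipschitz copy of $\cK\times[0,1]$. So $\cD\ge s_T+1$. As $T\to\infty$, this tends to $k+S/|a_{k+1}|$. Letting $L'\to L$ proves~\eqref{eq:dim}.
\end{IEEEproof}

\section{Applications}\label{sec:app}

\subsection{Two non-dissipative nodes and weak coupling}

Let $n\ge3$ and $\delta=(-\beta,-\beta,1,\dots,1)$, with $\beta\ge1/2$. Then $\rho=0$, and $\alpha_k=1-2(1+\beta)/k$ for $k\ge2$. Thms.~\ref{thm:main} and~\ref{thm:dim} give
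\[
\cD(\delta,L)=\min\Big\{n,\ \frac{2(1+\beta)}{1-L}\Big\}\qquad\text{for all }0<L<1 .
\]
For $n\ge2+2\beta$, an arbitrarily weak coupling thus supports dimension $2+2\beta$.

This cannot be detected at an equilibrium. The eigenvalues of the Jacobian lie in the discs of radius $L$ centered at the $-d_i'$, and each connected component of their union contains as many eigenvalues as discs. For $L<1/5$, the first two discs cannot connect the others to the imaginary axis. So at most two eigenvalues have nonnegative real part.

The effect also disappears for the linear dissipation $d_i(x_i)=\delta_ix_i$ when $L<1/2$. For a difference $\Delta$ of two solutions, the form $V=\sum_{i\ge3}\Delta_i^2-\Delta_1^2-\Delta_2^2$ then satisfies $\dot V\le-V$, as in dominance theory~\cite{forni}. Hence $V\le0$ for any two points of a compact invariant set, and the set has dimension at most two.

\subsection{Weighted networks}

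Let $F(x)=W_1f(W_2x)+v$ with $\|J_f\|\le L$, and put $s_i:=L\sigma_i(W_1)\sigma_i(W_2)$. The condition in~\cite[Thm.~2]{osm} is that the root mean square of $s_1,\dots,s_k$ be less than $\alpha_k$. A routine estimate replaces it by the arithmetic mean. Our construction shows that this is the limit when $s_2>\delta_2$.

\begin{Corollary}
Fix $2\le k\le n$. If $s_1+\dots+s_k<k\alpha_k$ then the network is $k$-contracting. Conversely, let $W_1,W_2\in\R^{n\times n}$ be diagonal with positive nonincreasing entries. If $s_1+\dots+s_k>k\alpha_k$ and $s_2>\delta_2$, then the invariant sets in Thm.~\ref{thm:main}(b) occur for some smooth $d,f$ with $d_i'\ge\delta_i$ and $\|J_f\|\le L$.
\end{Corollary}

\begin{IEEEproof}
By Ky Fan's inequality and~\cite[Thm.~3.3.14]{hj}, the sum of the $k$ largest eigenvalues of $(J+J^\T)/2$ is at most
\[
-k\alpha_k+\sum_{i=1}^k\sigma_i(W_1J_fW_2)\le-k\alpha_k+\sum_{i=1}^ks_i .
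\]
This proves the first claim. For the converse, restrict to the first $k$ coordinates and let $\cM:=\{W_1MW_2:\|M\|<L\}$. Assumption (A1) holds for close enough $p<q$ in $(\delta_2^+,s_2)$. The proof of Thm.~\ref{thm:main}(b) now applies with $M_*=(1-\varepsilon)\diag(s_1,\dots,s_k)$. Finally, put $f(z):=W_1^{-1}(F(W_2^{-1}z)-v)$.
\end{IEEEproof}

\subsection{A biochemical control circuit}

The example in~\cite{osm} is
\[
\dot x_1=-\sin(x_1)-\frac12+\frac{1+x_3}{2+x_3},\qquad\dot x_2=-3x_2+x_1,\qquad\dot x_3=-3x_3+x_2,
\]
on $\R^3_{\ge0}$. After extending the feedback function affinely to $x_3<0$, it belongs to $\cN(\delta,1)$ with $\delta=(-1,3,3)$. The value $\alpha_2=3/2$ is stated in~\cite{osm}, but the definition gives $\alpha_2=1$. So the example lies on the boundary of~\eqref{eq:alpha}.

Its conclusion is nevertheless correct. Since $\rho=3/\sqrt2$, Thm.~\ref{thm:conv} shows that bounded solutions converge. This remains true with any $C^1$ function in place of the sine, and with any coupling of gain less than $3/\sqrt2$. On the other hand $\alpha_3=5/3<\rho$, so for every larger gain the class $\cN(\delta,L)$ contains attracting $2$-tori.

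More generally, if $\delta_1\le0<\delta_2$ and $\alpha_n\le\delta_2/\sqrt2$, then $\cD(\delta,L)$ jumps from at most $1$ to $n$ at $L=\delta_2/\sqrt2$.

\section{Conclusion}

Given only slope bounds on the dissipation and a gain bound on the coupling, there are two ways to exclude $k$-dimensional dynamics for $k\ge3$. One is $k$-contraction, which works for $L<\alpha_k$. The other is a Lyapunov function, which covers $\alpha_k\le L<\rho$. Above both thresholds such dynamics occur.

We have not settled the behavior at the critical gain itself, the case $k=2$ with $0<\delta_1<\delta_2\le\sqrt3\,\delta_1$, or the fractional part of $\cD$ when $\delta_k<L<\alpha_{k+1}$. Our examples use general couplings. The thresholds may be higher if the coupling must be cyclic, as in the biochemical circuit, or if the activation function must be diagonal.

\end{document}
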